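# Near-Optimal Reuse of Test Data, with Safe Policy Improvement for Non-Stationary MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy improvement in a changing environment requires frequent safety tests, and existing algorithms run them on the same held-out data. Earlier verdicts then influence later candidates, so the guarantee for a single test no longer applies. We give an efficient test that remains valid under such reuse. Given $n$ i.i.d. samples and $m$ adaptively chosen bounded tests, stopped after $K$ acceptances, it is accurate to within $\tilde O(1/\sqrt n+\sqrt K/n)$. This matches known lower bounds up to logarithmic factors. In particular, answering $m$ adaptive statistical queries over an unrestricted domain to accuracy $\epsilon$ takes $\tilde\Theta(1/\epsilon^2+\sqrt m/\epsilon)$ samples. The best earlier upper bound known to us is $\tilde O(\sqrt m/\epsilon^2)$.

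The method also covers non-stationary MDPs with independent, exogenous episodes, bounded importance sampling estimates, and performance that is linear in a known, well-conditioned basis. There it can test a candidate after every episode while reusing all past test data. With high probability over a prescribed lifetime, it accepts no harmful candidate, and at episode $k$ it accepts every candidate whose gain exceeds $\tilde O(1/\sqrt k)$.

## 1 Introduction

When reinforcement learning is used to adjust a treatment or a recommender system, an update should not perform worse than the policy that is already trusted. Seldonian algorithms [19, 20] enforce this by searching for a candidate on training data and testing it on held-out data. Chandak et al. [4] extended this design to non-stationary Markov decision processes (NS-MDPs). Their algorithm, SPIN, tests a *forecast* of the candidate's performance.

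Non-stationarity calls for frequent updates, and each forecast needs a long history. SPIN therefore reuses its test trajectories. As its authors point out, this introduces an error that their analysis does not cover. A verdict determines the deployed policy, which determines the next training data and hence the next candidate. This leads to our question: *How much accuracy must a safety test give up to stay valid when its data are reused about as many times as there are data points?*

One remedy is to release only verdicts and take a union bound over their possible histories, as in the Ladder [3] and recent work on self-improving agents [17]. With $n$ samples and $K$ acceptances this gives error $\tilde O(\sqrt{K/n})$, which is vacuous when $K\approx n$. Another is to spread a lifetime error budget over a schedule of tests [18].

The strongest general remedies come from adaptive data analysis [5]. Differential privacy answers $m$ adaptive queries with error $\tilde O(m^{1/4}/\sqrt n)$ [1], and there are variants based on variance [7], subsampling [2] and growing data [14]. For $m\approx n$ this error is about $n^{-1/4}$, whereas a single test achieves $n^{-1/2}$. The privacy-based rates are optimal for methods that keep the sample representative of the population [15, 13]. For unrestricted methods, the known lower bound is only of order $1/\sqrt n+\sqrt m/n$ [11, 16]. To our knowledge, this gap has remained open.

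**Contributions:** We close the gap up to logarithmic factors. Our method allows parts of the test data to become overfitted, and repairs them by reweighting.

- We prove a finite-sample guarantee for independent data that need not be identically distributed (Theorem 2).
- For i.i.d. data and bounded tests, we obtain error $\tilde O(1/\sqrt n+\sqrt K/n)$ (Theorem 3). This determines the sample complexity of adaptive statistical queries up to logarithms. It also lowers the error of a reusable leaderboard from $\tilde O(n^{-1/3})$ [3] and $\tilde O(n^{-2/5})$ [9] to $\tilde O(n^{-1/2})$ (Corollary 1).
- For NS-MDPs with independent episodes, bounded estimates and a known linear forecaster, we obtain lifetime safety with reused, growing and adaptively collected test data (Theorem 4).

**Limitations:** The logarithmic factors and constants are large, and we report no experiments. The candidate search may be arbitrary, but it must not read the test data. We replace SPIN's test and make no claim about the unmodified one. Non-stationarity caused by the agent's own actions is not covered.

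## 2 Notation

An NS-MDP is a random sequence of MDPs $M_1,M_2,\dots$. In episode $i$, a behavior policy $\beta_i$ is run in $M_i$ and produces a trajectory $H_i$. Let $\rho(\pi,i)$ be the expected return of a fixed policy $\pi$ in episode $i$, averaged also over $M_i$. The *gain* of $\pi$ over the trusted policy $\pi^{\text{safe}}$ is
$$D(\pi,i):=\rho(\pi,i)-\rho(\pi^{\text{safe}},i).$$
We write $k$ for the latest episode and $\delta\ge1$ for the forecast horizon.

Test data are denoted by $X_1,\dots,X_n$, and $X'=(X_1',\dots,X_n')$ is an independent copy. The symbol $\mathbb E'$ averages over $X'$ only. Rounds of testing are indexed by $t\le m$, and $\alpha\in(0,1/2]$ is the allowed failure probability. The notation $\tilde O$ hides factors polylogarithmic in $m$, $n$ and $1/\alpha$.

## 3 The Test Reuse Problem

In this section we state the problem in a form that covers both stationary and non-stationary data, and recall what no method can achieve.

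**Problem Statement:** A *tester* holds independent data $X_1,\dots,X_n$. A *proposer* may know their distributions, and has private randomness $\omega$ that is independent of the data and of the tester's randomness. In round $t\le m$, using $\omega$ and the tester's earlier outputs, the proposer either stops or submits measurable functions $q_{t,1},\dots,q_{t,n}$ and a threshold $\theta_t$.

The submission concerns a target $\mu_t$, which is determined by the same information but is unknown to the tester. The tester evaluates the numbers $q_{t,i}(X_i)$ and accepts or rejects. Its verdict has *margin* $\epsilon$ if
$$\text{accept}\ \Rightarrow\ \mu_t>\theta_t-\epsilon,\qquad\quad \text{reject}\ \Rightarrow\ \mu_t<\theta_t+\epsilon .$$
We want all verdicts to have a small margin simultaneously, with probability at least $1-\alpha$. If $\mu_t$ is a candidate's gain and $\theta_t=\epsilon$, then only improvements are accepted, and every gain of at least $2\epsilon$ is accepted.

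In the *i.i.d. problem*, the data share an unknown law $P$. A submission is one function $f_t$ with a threshold $\theta_t$, and its target is $\mathbb E_Pf_t$.

**Hardness of the Problem:** The following consequence of the work of Steinke and Ullman [16] is not new. We include it as the benchmark for our results.

**Theorem 1 (Lower bound).** *There is a constant $c>0$ with the following property. Suppose that, for every distribution on every finite domain and every proposer of $K$ tests with $|f_t|\le1$ and $|\theta_t|\le 1$, a tester with $n$ i.i.d. samples achieves margin $\epsilon$ in all rounds with probability at least $0.9$. Then*
$$\epsilon\ \ge\ c\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt K}{n}\Big\}.$$
*The same holds for testing the gains of policies in stationary one-step MDPs.*

The proofs of all results are in the appendix.

## 4 REAP: Reweighted Appeals

REAP passes each submission through a sequence of data groups, each of which may overrule the current verdict. Its parameters are
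$$L:=\lceil\log_2(m/\alpha)\rceil,\qquad \ell:=\ln(12\cdot2^Lmn),\qquad \sigma:=60\ell,$$
$$\Delta:=4\sigma\ell,\qquad \eta:=4/\sigma,\qquad \Gamma:=(L+1)\Delta .$$
Thus $\Gamma=O(\ln^3(mn/\alpha))$. Any upper bound on the number of data points may be used as $n$.

**Data-Splitting:** The indices are divided in advance into groups $I_1,\dots,I_L$. Each data point has a private weight, initially $w_{1,i}=1$. In round $t$, group $j$ computes
$$Z_t^j:=\sum_{i\in I_j}w_{t,i}\,q_{t,i}(X_i)-\theta_t .$$

**Safety Test:** Verdicts are signs, with $+1$ meaning accept. Start from $s_t^0:=-1$. For $j=1,\dots,L$, draw independent logistic noise $\nu_t^j$ with $\Pr(\nu_t^j>u)=1/(1+e^{u/\sigma})$, and set
$$F_t^j:=\mathbb 1\big\{-s_t^{j-1}Z_t^j+\nu_t^j>j\Delta\big\},\qquad s_t^j:=(1-2F_t^j)\,s_t^{j-1}.$$
Group $j$ *overrules* when $F_t^j=1$, so later groups need stronger evidence to do so. The final verdict is $s_t^L$. The proposer may see all of $F_t^1,\dots,F_t^L$. A round is *active* if at least one group overrules.

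**Reweighting:** Let $d_t^j:=F_t^js_t^{j-1}$ for $2\le j\le L$, and let $d_t^1:=d_t^{L+1}:=0$. For $i\in I_j$, set
$$g_t^j:=d_t^{j+1}-\tfrac12d_t^j,\qquad w_{t+1,i}:=\operatorname{clip}_{[1/2,\,3/2]}\big(w_{t,i}-\eta\,g_t^j\,q_{t,i}(X_i)\big). \tag{1}$$
When a group overrules its predecessor, the two are moved toward agreement, and the predecessor takes twice as large a step.

Several ingredients are borrowed. Paying only for overrulings is the idea of the sparse vector technique [6, 12]. Correcting a model after each detected mistake comes from private multiplicative weights [10]. The update (1) is online gradient descent [21]. Our analysis also uses per-record budgets [8] and the usual swap of a data point with an independent copy [1]. The new step is to show that weights placed on the *test data themselves* can track a martingale that undoes their overfitting.

## 5 Guarantees under Reuse

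We first state the guarantee in units where each group's estimate has bias and standard deviation at most one.

**Assumption 1 (Normalized tests).** *For every round $t$, group $j$ and index $i$:*

- *(a)* $\big|\sum_{i\in I_j}\mathbb E'q_{t,i}(X_i')-\mu_t\big|\le1$;
- *(b)* $\sum_{i\in I_j}\mathbb E'q_{t,i}(X_i')^2\le1$;
- *(c)* $\|q_{t,i}\|_\infty^2+\sum_{u<t,\ u\text{ active}}\|q_{u,i}\|_\infty^2\le1$.

Conditions (a) and (b) are requirements on a single test. Condition (c) gives each data point a lifetime budget. A point that enters each test with size $1/\sqrt n$ can take part in $n$ active rounds.

**Theorem 2 (Validity under reuse).** *Under Assumption 1, with probability at least $1-\alpha$, every verdict of REAP has margin $\Gamma$. If the proposer always stops by its $K$-th acceptance, where $K\ge1$, then the probability of $4K$ or more active rounds is at most $1/3+\alpha$.*

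Informally, the proof works as follows. Let $W_{t,i}$ be the factor by which the likelihood of the outputs so far changes when $X_i$ is resampled. Weighting $X_i$ by $W_{t,i}$ would remove the selection bias exactly. The tester cannot compute these weights, but they form a martingale. Gradient descent tracks a martingale at a cost proportional to its quadratic variation, and here that variation is proportional to the number of the group's own overrulings.

The tracking bound limits how often neighboring groups can disagree. It forces the expected number of overrulings by group $j$ to be $O(m2^{-j})$. An imaginary group $L+1$ that knows $\mu_t$ therefore almost never overrules, which is the claim.

**Theorem 3 (I.i.d. data).** *Consider the i.i.d. problem with at most $m$ tests, stopped after $K$ acceptances. Suppose $|f_t|\le B$ and $\mathbb E_Pf_t^2\le v$ for known $B$ and $v$, and let $\Lambda:=\ln(mn/\alpha)$. There is a tester whose verdicts, with probability at least $1-\alpha$, all have margin*
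$$O\Big(\Lambda^4\sqrt{\frac vn}+\Lambda^5\,\frac{B\sqrt K}{n}\Big).$$

For $v=B=1$, this matches Theorem 1 up to logarithmic factors. Up to $n$ acceptances cost only polylogarithmic factors more than a single test.

**Corollary 1 (Queries and leaderboards).** *With $n$ i.i.d. samples, each of the following can be achieved with probability at least $1-\alpha$.*

- *(i) The means of $m$ adaptively chosen functions with values in $[-1,1]$ are all reported to within $\tilde O(1/\sqrt n+\sqrt m/n)$. For $\alpha=0.1$ and $\epsilon$ below a constant, the worst-case sample complexity over all domains is therefore $\tilde\Theta(1/\epsilon^2+\sqrt m/\epsilon)$.*
- *(ii) For $m$ adaptively chosen functions with values in $[0,1]$, the running best value $\max_{u\le t}\mathbb E_Pf_u$ is reported to within $\tilde O(1/\sqrt n)$ for every $t$.*

**Remark:** There is no conflict with the barriers in [15, 13]. A proposer may well find a function whose unweighted sample mean is far from its population mean. The reported value then follows the population mean.

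## 6 Safe Policy Improvement for NS-MDPs

We now return to the loop used by SPIN. Fix a lifetime $k_{\max}$ and test times $\mathcal K\subseteq\{1,\dots,k_{\max}\}$, and run REAP with $m=n=k_{\max}$. Odd episodes supply training data. Even episodes are assigned cyclically to $I_1,\dots,I_L$.

After episode $k\in\mathcal K$, the search proposes a policy $\pi_k$. It may be any randomized function of the training trajectories and REAP's earlier outputs. If accepted, $\pi_k$ is run in episode $k+\delta$. All other episodes use $\pi^{\text{safe}}$. Let $Y_{k,i}$ be the importance sampling estimate of $D(\pi_k,i)$ computed from $H_i$.

**Assumption 2 (Exogenous episodes and bounded estimates).** *The MDPs $M_i$ are independent, with laws that may depend on $i$ but not on the agent's actions. Every deployable policy gives positive probability to every action, and $|Y_{k,i}|\le B$ always, for a known $B$.*

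The bound holds if rewards and episode lengths are bounded and action probabilities are bounded away from zero. The *trajectories* are not assumed independent, since their behavior policies depend on earlier verdicts.

**Assumption 3 (Linear forecaster).** *For $k\in\mathcal K$ there are known deterministic numbers $r_k>0$ and $c_{k,i}$, with $c_{k,i}=0$ for $i>k$, such that for every policy $\pi$, group $j$ and test episode $i$,*
$$\Big|\sum_{i\in I_j}c_{k,i}D(\pi,i)-D(\pi,k+\delta)\Big|\le Br_k,\qquad \sum_{i\in I_j}c_{k,i}^2\le r_k^2,\qquad \sum_{k\in\mathcal K}\frac{c_{k,i}^2}{r_k^2}\le1 .$$

At time $k$, REAP is given the values $c_{k,i}Y_{k,i}/(Br_k)$ and the threshold $\Gamma$.

**Theorem 4 (Lifetime safety).** *Under Assumptions 2 and 3, with probability at least $1-\alpha$, the following hold for all $k\in\mathcal K$. If $\pi_k$ is accepted, then $\rho(\pi_k,k+\delta)>\rho(\pi^{\text{safe}},k+\delta)$. If $D(\pi_k,k+\delta)\ge2\Gamma Br_k$, then $\pi_k$ is accepted.*

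This applies to both models of non-stationarity discussed in [4].

**Corollary 2 (Two trend models).** *Suppose Assumption 2 holds.*

*(i) Let $\rho(\pi,i)=\phi(i)w_\pi$ for a known row-valued basis $\phi$, and let $V_{k,j}:=\sum_{i\in I_j,\,i\le k}\phi(i)^\top\phi(i)$. Suppose that, for some $C_\phi\ge1$ and all $k\in\mathcal K$, $j\le L$ and $i\le k+\delta$, the matrix $V_{k,j}$ is invertible and $\phi(i)V_{k,j}^{-1}\phi(i)^\top\le C_\phi L/k$. Then Theorem 4 holds with*
$$2\Gamma Br_k=\tilde O\big(BC_\phi/\sqrt k\big).$$

*(ii) Let $|\rho(\pi,i+1)-\rho(\pi,i)|\le\lambda$ for all $\pi$ and $i$, with a known $\lambda\in(0,B]$. Suppose testing starts no earlier than episode $2L\lceil(B/\lambda)^{2/3}\rceil$. Then Theorem 4 holds with*
$$2\Gamma Br_k=\tilde O\big((B^2\lambda)^{1/3}+\lambda\delta\big).$$

The condition in (i) says that no single episode dominates a group's regression, and it can be checked before any data are collected. For the constant basis it holds with $C_\phi=4$ once $k\ge2L$. Even in that case, the rate $k^{-1/2}$ cannot be improved for a single test.

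## 7 Implementation Details

REAP stores one number per test point. A round takes one function evaluation per point and $O(n+L)$ further operations. It never evaluates a function outside the sample, and it needs no bound on the complexity of the policy class.

The weights, the statistics $Z_t^j$ and the noises must be kept from the proposer. The likelihood ratios $W_{t,i}$ appear only in the analysis.

## 8 Conclusion

For bounded tests on i.i.d. data, $n$ samples support about $n$ adaptive safety tests with only a polylogarithmic loss of accuracy. Beyond that point, the margin grows as $\sqrt K/n$ up to logarithms, and this growth is unavoidable. Under Assumptions 2 and 3, the same method gives lifetime safety for the test-and-deploy loop in an NS-MDP. Finding the sharp logarithmic factors and handling dependent episodes remain open.

---

# Supplementary Material

## A Hardness Results

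We use the following weakened form of the information-theoretic lower bound in [16].

**Property 1 (Steinke and Ullman).** *There is an integer $C_0$ such that, for every $n'\ge1$, the following holds on some finite domain. No procedure with $n'$ i.i.d. samples can, for every distribution and proposer, report the means of $C_0n'^2$ adaptively chosen $[-1,1]$-valued functions, all to within $1/100$, with probability at least $3/4$.*

**Proof of Theorem 1.** We may assume $\epsilon\le1/200$. A single test with threshold zero distinguishes a $\pm1$ variable of mean $\epsilon$ from one of mean $-\epsilon$. Pinsker's inequality gives $\epsilon\ge c_1/\sqrt n$.

Let $p:=200\epsilon$. Given $P$, consider the law that draws from $P$ with probability $p$ and otherwise returns a new point, on which all functions are set to zero. By Markov's inequality, $n':=\lceil10pn\rceil$ samples from $P$ suffice to simulate $n$ samples from this law with probability at least $0.9$.

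A test with threshold $p\theta$ now compares $\mathbb E_Pf$ with $\theta$ at margin $1/200$. Eight bisection steps locate $\mathbb E_Pf$ to within $1/256+1/200<1/100$. We can thus answer $\lfloor K/8\rfloor$ queries with probability at least $0.8$, and Property 1 gives $\lfloor K/8\rfloor<C_0n'^2$. Hence $\sqrt K=O(\epsilon n+1)=O(\epsilon n)$, where the last step uses $\epsilon n\ge c_1$.

For MDPs, draw the start state $x$ from $P$ and use two actions with rewards $\pm1$. Let $\pi^{\text{safe}}$ be uniform. The policy that takes the better action with probability $\frac12+\frac18(f(x)-\theta)$ has gain $(\mathbb E_Pf-\theta)/4$. Trajectories can be simulated from start states, so a tester for gains solves the i.i.d. problem with four times the margin. ∎

## B Proof of Theorem 2

### B.1 Preliminary

Condition on $\omega$, so that the proposer is deterministic. Let $\tau_t:=(F_u^j)_{u\le t,\,j\le L}$ be the *record*. Then $q_{t,i}$, $\theta_t$ and $\mu_t$ are functions of $\tau_{t-1}$. After the proposer stops, set all functions and all indicators $F$ to zero. Such rounds contribute a factor of one to the likelihoods below. Note that $\ell>3$ and $\sigma>180$.

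Introduce an imaginary group $L+1$ that knows the target:
$$Z_t^{L+1}:=\mu_t-\theta_t,\qquad \nu_t^{L+1}:=0,\qquad F_t^{L+1}:=\mathbb 1\{-s_t^LZ_t^{L+1}\ge(L+1)\Delta\}.$$
The verdict in round $t$ fails to have margin $\Gamma$ exactly when $F_t^{L+1}=1$.

The *ideal tester* is REAP with $d_t^{L+1}:=F_t^{L+1}s_t^L$ in (1). It still outputs $s_t^L$. With the same data and noise, the two testers give identical outputs up to and including the first failure. They therefore have the same failure probability, and we analyze the ideal tester.

For this tester, every $g_t^j$ is a function of $\tau_t$. By induction on (1), $w_{t,i}$ is a function of $\tau_{t-1}$ and $X_i$ alone. Consequently, *with the record held fixed*, changing $X_i$ for $i\in I_j$ changes one summand of $Z_t^j$ and no other group's statistic.

Define
$$\mathcal G_t:=\sigma(X,X',\tau_t),\qquad \zeta:=12e^{-\ell},\qquad N_j:=\mathbb E\sum_{t\le m}F_t^j\quad(1\le j\le L+1).$$

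### B.2 Weights that remove the selection bias

**Lemma 1.** *For each $i\in I_j$ there is a $(\mathcal G_t)$-martingale $\bar W_{t,i}\in[1/2,3/2]$ with $\bar W_{0,i}=1$ such that*
$$\mathbb E(\bar W_{t,i}-\bar W_{t-1,i})^2\le\frac{24}{\sigma^2}\,\mathbb E\Big[F_t^j\big(q_{t,i}(X_i)^2+q_{t,i}(X_i')^2\big)\Big], \tag{2}$$
*and, for every bounded measurable $\psi$,*
$$\big|\mathbb E[\bar W_{t,i}\,\psi(\tau_t,X_i)]-\mathbb E\,\psi(\tau_t,X_i')\big|\le\zeta\|\psi\|_\infty. \tag{3}$$

**Proof.** We drop the index $i$ from $W$ and $q$.

*Step 1: an exact identity.* Let $\mathcal L_t(\tau\mid x)$ be the probability of the record $\tau$ after $t$ rounds when the data equal $x$. Logistic noise has full support, so the set of possible records does not depend on $x$. Let $X^{(i)}$ be $X$ with $X_i$ replaced by $X_i'$, and put
$$W_t:=\frac{\mathcal L_t(\tau_t\mid X^{(i)})}{\mathcal L_t(\tau_t\mid X)} .$$
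This likelihood ratio is a positive $(\mathcal G_t)$-martingale with $W_0=1$. Swapping $X_i$ and $X_i'$ preserves the joint law of $(X,X')$, so
$$\mathbb E[W_t\psi(\tau_t,X_i)]=\sum_\tau\mathbb E\big[\mathcal L_t(\tau\mid X^{(i)})\psi(\tau,X_i)\big]=\sum_\tau\mathbb E\big[\mathcal L_t(\tau\mid X)\psi(\tau,X_i')\big]=\mathbb E\,\psi(\tau_t,X_i'). \tag{4}$$

*Step 2: the increments.* Let $\sigma z_t$ be the absolute change in $Z_t^j$ when $X_i$ is replaced by $X_i'$ with the record fixed. It is $\mathcal G_{t-1}$-measurable. Since weights are at most $3/2$ and $\|q_t\|_\infty\le1$,
$$z_t\le\frac{3}{2\sigma}\big(|q_t(X_i)|+|q_t(X_i')|\big)\le\frac3\sigma\le\frac1{60}.$$

Given $\mathcal G_{t-1}$ and the incoming verdict $s_t^{j-1}$, let $p$ and $p'$ be the probabilities that group $j$ overrules under $X$ and under $X^{(i)}$. The factors of the other groups cancel. Thus $R_t:=W_t/W_{t-1}$ equals $p'/p$ if $F_t^j=1$, and $(1-p')/(1-p)$ otherwise.

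Both $\ln p$ and $\ln(1-p)$ are $1/\sigma$-Lipschitz functions of $Z_t^j$. Hence $|R_t-1|\le e^{z_t}-1\le1.1z_t$ for both outcomes, which gives $|p'-p|\le1.1z_t\min\{p,1-p\}$. The conditional variance of $R_t$ is therefore
$$\frac{(p'-p)^2}{p(1-p)}\le3p\,z_t^2 .$$

Let $T$ be the first time at which $|W_t-1|>1/3$, and set $\bar W_t:=W_{t\wedge T}$. Since $|R_t-1|\le0.02$, this martingale stays in $[1/2,3/2]$. Write
$$\xi_t:=\bar W_t-\bar W_{t-1},\qquad \bar p_t:=\Pr(F_t^j=1\mid\mathcal G_{t-1}),\qquad y_t:=\|q_t\|_\infty^2 .$$
As $W_{t-1}\le4/3$ on $\{T\ge t\}$, we have $|\xi_t|\le5/\sigma$ and
$$\mathbb E[\xi_t^2\mid\mathcal G_{t-1}]\le\frac{16}{3}\bar p_tz_t^2\le\frac{24\bar p_t}{\sigma^2}\big(q_t(X_i)^2+q_t(X_i')^2\big)\le\frac{48\,\bar p_ty_t}{\sigma^2}. \tag{5}$$
Taking expectations proves (2).

*Step 3: stopping is rare.* By (5) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\big[e^{\pm\sigma\xi_t/10}\mid\mathcal G_{t-1}\big]\le e^{0.48\,\bar p_ty_t}.$$
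Since $y_t\in[0,1]$, we also have
$$\mathbb E\big[e^{-F_t^jy_t}\mid\mathcal G_{t-1}\big]=1-\bar p_t(1-e^{-y_t})\le e^{-0.6\,\bar p_ty_t}.$$
By Cauchy–Schwarz, $\exp(\pm\sigma\xi_t/20-F_t^jy_t/2)$ has conditional mean at most one.

Assumption 1(c), applied at the last active round, gives $\sum_tF_t^jy_t\le1$. Multiplying over rounds yields $\mathbb E\exp(\pm\sigma(\bar W_m-1)/20)\le e^{1/2}$. By Markov's inequality,
$$\Pr(T\le m)\le2e^{1/2}e^{-\sigma/60}\le4e^{-\ell}.$$
Finally, the martingale property of $W$ gives
$$\mathbb E|W_t-\bar W_t|\le\mathbb E\big[(W_t+W_T)\mathbb 1\{T<t\}\big]=2\,\mathbb E\big[W_T\mathbb 1\{T<t\}\big]\le3\Pr(T\le m)\le\zeta .$$
Together with (4), this proves (3). ∎

### B.3 Tracking the weights

**Lemma 2.** *For every $j\le L$,*
$$\mathbb E\sum_{t\le m}g_t^j\,(Z_t^j-Z_t^{L+1})\ \le\ 2(N_j+N_{j+1})+2\zeta mn .$$

**Proof.** Let $A_t:=\max\{F_t^j,F_t^{j+1}\}$ and $a:=\mathbb E\sum_tA_t\le N_j+N_{j+1}$. Then $A_t$ is a function of $\tau_t$, and $|g_t^j|\le\frac32A_t$. All sums over $i$ below run over $I_j$.

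*Second moments.* The copy $X'$ is independent of the record, so Assumption 1(b) gives
$$Q':=\mathbb E\sum_{t,i}A_t\,q_{t,i}(X_i')^2\le a .$$
Apply (3) to $\psi(\tau_t,x)=A_tq_{t,i}(x)^2\in[0,1]$ and use $\bar W_{t,i}\ge1/2$. This gives
$$Q:=\mathbb E\sum_{t,i}A_t\,q_{t,i}(X_i)^2\le2a+2\zeta mn .$$

*Gradient descent.* Put $u_{t,i}:=g_t^jq_{t,i}(X_i)$. Clipping cannot increase the distance to $\bar W_{t,i}\in[1/2,3/2]$, so
$$(w_{t+1,i}-\bar W_{t,i})^2\le(w_{t,i}-\bar W_{t,i})^2-2\eta\,u_{t,i}(w_{t,i}-\bar W_{t,i})+\eta^2u_{t,i}^2 .$$
Because $w_{t,i}$ is $\mathcal G_{t-1}$-measurable and $\bar W$ is a martingale,
$$\mathbb E(w_{t,i}-\bar W_{t,i})^2=\mathbb E(w_{t,i}-\bar W_{t-1,i})^2+\mathbb E(\bar W_{t,i}-\bar W_{t-1,i})^2 .$$
Sum over $t$ and $i$. The terms $\mathbb E(w_{t,i}-\bar W_{t-1,i})^2$ telescope, and the first of them is zero. Using (2) and $\eta=4/\sigma$, we obtain
$$\mathbb E\sum_{t,i}u_{t,i}(w_{t,i}-\bar W_{t,i})\le\frac1{2\eta}\cdot\frac{24(Q+Q')}{\sigma^2}+\frac\eta2\cdot\frac94Q=\frac{7.5Q+3Q'}{\sigma}\le\frac{18a+15\zeta mn}{\sigma}. \tag{6}$$

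*Removing the bias.* Apply (3) to $\psi(\tau_t,x)=g_t^jq_{t,i}(x)$, and then use Assumption 1(a):
$$\mathbb E\sum_{t,i}u_{t,i}\bar W_{t,i}\le\mathbb E\sum_tg_t^j\sum_i\mathbb E'q_{t,i}(X_i')+\tfrac32\zeta mn\le\mathbb E\sum_tg_t^j\mu_t+\tfrac32a+\tfrac32\zeta mn. \tag{7}$$
We have $g_t^j(Z_t^j-Z_t^{L+1})=\sum_iu_{t,i}w_{t,i}-g_t^j\mu_t$. Adding (6) and (7) and using $\sigma>180$ proves the lemma. ∎

### B.4 Counting the overrulings

Fix $j\le L$. Whether or not group $j$ overrules, its outgoing verdict satisfies
$$s_t^jZ_t^j\ge-j\Delta-|\nu_t^j| .$$
If group $j+1$ overrules, then $-s_t^jZ_t^{j+1}\ge(j+1)\Delta-|\nu_t^{j+1}|$. Add the two inequalities and use $\Delta=4\sigma\ell$. In all cases,
$$d_t^{j+1}(Z_t^j-Z_t^{j+1})\ \ge\ \frac\Delta2F_t^{j+1}-(|\nu_t^j|-\sigma\ell)_+-(|\nu_t^{j+1}|-\sigma\ell)_+ . \tag{8}$$
Each of the two positive parts has mean at most $2\sigma e^{-\ell}$.

Since $d_t^1=0$, summation by parts gives
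$$\sum_{j=1}^L2^jd_t^{j+1}(Z_t^j-Z_t^{j+1})=\sum_{j=1}^L2^jg_t^j(Z_t^j-Z_t^{L+1}). \tag{9}$$
This identity is the reason for the factor $1/2$ in (1).

Let $S:=\sum_{j=1}^L2^jN_{j+1}$, so that $\sum_{j=1}^L2^jN_j\le2N_1+2S$. Sum (9) over $t$ and take expectations. Bounding the left side below by (8) and the right side above by Lemma 2,
$$\frac\Delta2S\le\sum_{j=1}^L2^j\Big[2N_j+2N_{j+1}+(24mn+4m\sigma)e^{-\ell}\Big]\le4N_1+6S+10\sigma\,2^Lmn\,e^{-\ell}.$$
The last term equals $50\ell$, and $\Delta/2-6=120\ell^2-6\ge100\ell$. Therefore
$$S\le\frac{N_1}{25}+\frac12 . \tag{10}$$
Since $N_1\le m$, the probability of any failure is at most
$$N_{L+1}\le2^{-L}S\le2^{-L}m\le\alpha .$$

For the second claim, let $N_{\rm act}\ge N_1$ be the expected number of active rounds of the ideal tester. An active round that ends in rejection contains at least two overrulings, so one of them is by a group $j\ge2$. By (10),
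$$N_{\rm act}\le K+\sum_{j=2}^LN_j\le K+\frac S2\le K+\frac{N_{\rm act}}{50}+\frac14 .$$
Thus $N_{\rm act}\le\frac{50}{49}\cdot\frac54K<\frac43K$. By Markov's inequality, the ideal tester has $4K$ or more active rounds with probability at most $1/3$. Its record differs from REAP's with probability at most $\alpha$. ∎

## C Proofs for I.i.d. Data

**Proof of Theorem 3.** Use $J:=\lceil\log_2(2/\alpha)\rceil$ copies of REAP on disjoint data, each with failure probability $\alpha':=\alpha/(10J)$. Then $J,L=O(\Lambda)$ and $\Gamma=O(\Lambda^3)$.

If $n<JL$, the claimed margin exceeds $2B$ for a suitable constant, and accepting exactly when $\theta_t<0$ suffices. Otherwise, give each group $n_0:=\lfloor n/(JL)\rfloor$ points. Run one copy at a time, and retire it after its $4K$-th active round.

Put $b:=\max\{\sqrt{vn_0},\,2B\sqrt K\}$. Give the current copy the functions $q_{t,i}:=f_t/b$ and the threshold $n_0\theta_t/b$, with target $n_0\mathbb E_Pf_t/b$. Assumption 1(a) holds with zero bias. Part (b) holds because $n_0v/b^2\le1$, and part (c) because $4KB^2/b^2\le1$.

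The data and noise of earlier copies are independent of those of the current copy, so Theorem 2 applies conditionally on them. Each copy that is started is retired with conditional probability at most $1/3+\alpha'\le1/2$. Hence all $J$ copies are retired with probability at most $\alpha/2$. The probability that any copy violates its margin is at most $J\alpha'=\alpha/10$. Outside these events, every test is answered with margin
$$\frac{\Gamma b}{n_0}=O\Big(\Lambda^3\sqrt{\frac v{n_0}}+\Lambda^3\frac{B\sqrt K}{n_0}\Big).$$
Since $n_0=\Omega(n/\Lambda^2)$, this is the stated bound. ∎

**Proof of Corollary 1.** (i) For each function, start from the interval $[-1,1]$ and test at its midpoint. Keep the upper half after an acceptance and the lower half after a rejection, for $\lceil\log_2(2n)\rceil$ steps. If all verdicts have margin $\epsilon$, the mean stays within $\epsilon$ of the interval. The final midpoint then has error at most $\epsilon+1/n$. Apply Theorem 3 with $B=v=1$, and with both $K$ and the number of tests equal to $m\lceil\log_2(2n)\rceil$.

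Conversely, answers with error $\epsilon$ give verdicts with margin $2\epsilon$. Theorem 1 therefore gives the matching lower bound.

(ii) Let $\epsilon\ge n^{-1/2}$ be a margin given by Theorem 3 for $m+n$ tests with $K=n$ and $B=v=1$, so that $\epsilon=\tilde O(n^{-1/2})$. Maintain a score $R$, initially zero. Test each new function at threshold $R+2\epsilon$. After an acceptance, increase $R$ by $\epsilon$ and test again. After a rejection, report $R$.

Suppose all verdicts have margin $\epsilon$. An acceptance implies that the function's mean exceeds the new score, and a rejection implies that it is below $R+3\epsilon$. Each report thus satisfies
$$R\le\max_{u\le t}\mathbb E_Pf_u<R+3\epsilon .$$
There are fewer than $1/\epsilon\le n$ acceptances, so neither limit on the number of tests is reached. ∎

## D Proofs for NS-MDPs

**Proof of Theorem 4.** Let $U_i$ consist of $M_i$ and the random numbers that generate the states, actions and rewards of episode $i$. By Assumption 2, the $U_i$ are independent and can be drawn in advance, and $H_i=\mathsf h(\beta_i,U_i)$ for a fixed map $\mathsf h$. Take the data to be $X_i:=U_i$ for the test episodes. Let $\omega$ consist of the remaining $U_i$ and the randomness of the search.

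By induction over episodes, all behavior policies, training trajectories and candidates are functions of $\omega$ and REAP's earlier outputs. Write $Y(\pi,\beta,H)$ for the importance sampling estimate of the gain of $\pi$ from a trajectory $H$ of $\beta$. Then
$$q_{k,i}(x):=\frac{c_{k,i}}{Br_k}\,Y\big(\pi_k,\beta_i,\mathsf h(\beta_i,x)\big)\quad(i\le k),\qquad q_{k,i}:=0\quad(i>k)$$
is a legitimate submission. The tester can compute $q_{k,i}(X_i)$ from the stored trajectory.

With $\pi_k$ and $\beta_i$ held fixed, $\mathsf h(\beta_i,X_i')$ is a fresh trajectory of $\beta_i$ in episode $i$. Importance sampling is unbiased under full support, so
$$\mathbb E'q_{k,i}(X_i')=\frac{c_{k,i}D(\pi_k,i)}{Br_k},\qquad \|q_{k,i}\|_\infty\le\frac{|c_{k,i}|}{r_k}.$$
Take the target $\mu_k:=D(\pi_k,k+\delta)/(Br_k)$. The three conditions of Assumption 3 then imply the three parts of Assumption 1. By Theorem 2 with threshold $\Gamma$, with probability at least $1-\alpha$ every acceptance has $\mu_k>0$ and every rejection has $\mu_k<2\Gamma$. ∎

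**Proof of Corollary 2.** (i) For $i\in I_j$ with $i\le k$, take the least-squares weights and set
$$c_{k,i}:=\phi(k+\delta)V_{k,j}^{-1}\phi(i)^\top,\qquad r_k:=C_\phi L\sqrt{\frac{\ln(ek_{\max})}{k}} .$$
These weights reproduce every trend in the span of $\phi$, so the bias is zero. Moreover,
$$\sum_{i\in I_j}c_{k,i}^2=\phi(k+\delta)V_{k,j}^{-1}\phi(k+\delta)^\top\le\frac{C_\phi L}{k}\le r_k^2 .$$
By Cauchy–Schwarz, $|c_{k,i}|\le C_\phi L/k$. Hence $c_{k,i}^2/r_k^2\le1/(k\ln(ek_{\max}))$, which sums to at most one over $k\le k_{\max}$. Assumption 3 follows.

(ii) Let $h:=\lceil(B/\lambda)^{2/3}\rceil$. The latest $2Lh$ episodes contain exactly $h$ episodes from each group. Give these the weight $c_{k,i}:=1/h$, and give all others weight zero.

The gain is $2\lambda$-Lipschitz in the episode number, so the bias is at most $2\lambda(2Lh+\delta)$. Also $\sum_{i\in I_j}c_{k,i}^2=1/h$. Each episode is used in at most $2Lh$ tests, so $\sum_kc_{k,i}^2\le2L/h$. Assumption 3 therefore holds with
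$$r_k:=\max\Big\{\sqrt{2L/h},\ \frac{2\lambda(2Lh+\delta)}{B}\Big\},$$
and $Br_k=O\big(L(B^2\lambda)^{1/3}+\lambda\delta\big)$. ∎
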